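# On the Exact Leakage of the Wire-tap Channel with Weak Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Wyner's wire-tap channel when the encoder's randomness is independent of the message but has an unknown distribution, whose min-entropy may fall short of its length by $\Delta=\Theta(n)$ nats. Suppose the rate is too high to be carried by letters that look identical to the wire-tapper. We show that every reliable code with $M$ messages then leaks, for some such distribution, at least $(\eta^*-o(1))\Delta/M$ nats about a uniform message. Under the worst message distribution it leaks at least $\log(\eta^*\Delta/\log\Delta)-o(1)$ nats. Here $\eta^*$ is a single-letter strong data processing constant.

For codes of a given composition, and outside a countable set of rates, we also give matching constructions. The second bound is attained when the min-entropy rate exceeds $I(X;Z)$ and the message and randomness have total rate below $I(X;Y)$. The first is attained if, in addition, the message rate is below a threshold set by the secrecy exponent. In that range, i.i.d. random codes are strictly suboptimal for binary symmetric channels.

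## I. Introduction

In the wire-tap channel of Wyner [1], Alice sends a message $W\in\{1,\dots,M\}$ by $n$ uses of two discrete memoryless channels with a common input. The channel $\mathsf V:\mathcal X\to\mathcal Y$ leads to Bob, who must decode. The channel $\mathsf W:\mathcal X\to\mathcal Z$ leads to Eve, whose observation $\mathbf Z$ should reveal almost nothing. For any input distribution $P_X$, all rates $R<I(X;Y)-I(X;Z)$ are achievable [1], [2]. The encoder is randomized: each message owns a list of codewords, and a random index $S$ selects one of them.

If $S$ is uniform on $e^{nR'}$ values, the leakage $I(W;\mathbf Z)$ can be made to decay with the *secrecy exponent*

$$E_{\rm s}(P_X,\mathsf W,R')=\max_{0\le\lambda\le1}\{\lambda R'-F_0(P_X,\mathsf W,\lambda)\},\tag{1}$$

where

$$F_0(P_X,\mathsf W,\lambda)=\log\sum_{x,z}P_X(x)\mathsf W(z|x)^{1+\lambda}P_Z(z)^{-\lambda}.$$

This exponent is positive exactly when $R'>I(X;Z)$. Hayashi [3] obtained it with a random hash function. Bastani Parizi and Telatar [4] derived it for a plain i.i.d. codebook, and showed that after expurgation it holds for every message distribution. Average-case and worst-case leakage thus obey the same exponential bound. The exponent is exact for the i.i.d. ensemble [5].

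Limited or non-uniform randomness was studied by Watanabe and Oohama [6], Bloch and Kliewer [7], and Hayashi and Matsumoto [8]. In the resolvability bounds of [7], [8], a Rényi entropy of $S$ takes the place of $nR'$. Those bounds are averaged over the code while the law of $S$ is held fixed.

The exponent (1) depends on the randomness only through its entropy rate. We ask how much must leak when an entropy guarantee is all that the designer has. We use the weak source model of Chor and Goldreich [9].

**Definition 1.** Fix $R>0$ and $R_0>R'>0$, and put

$$M=\lceil e^{nR}\rceil,\quad M'=\lceil e^{nR'}\rceil,\quad N=\lceil e^{nR_0}\rceil,\quad \Delta=\log(N/M').$$

A *source* is a distribution $P_S$ on $\{1,\dots,N\}$ with $\max_sP_S(s)\le1/M'$. A *code* is an $M\times N$ array of words $\mathbf x_{w,s}\in\mathcal X^n$, together with a decoder for Bob. Alice sends $\mathbf x_{W,S}$, where $W$ and $S$ are independent. The leakages of the code are

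$$L=\max_{P_S}I(W;\mathbf Z)\ \ \text{for uniform }W,\qquad L_{\max}=\max_{P_W,P_S}I(W;\mathbf Z).$$

The array is arbitrary, so it covers any hashing or channel prefixing that Alice can carry out from $W$ and $S$. Maximizing over $P_W$ gives the mutual information form of semantic security [10].

Cryptography suggests the qualitative picture. Weak sources do not support indistinguishability for encryption or secret sharing [11], [12], although entropy in the message can compensate for poor randomness [13]. A uniform message can serve as the seed of an extractor. The seed-length bounds of Radhakrishnan and Ta-Shma [14], and their relative entropy version due to Agrawal [15], then point to an error of order $\Delta/M$. These bounds hold up to constant factors, and they involve neither a noisy observer nor a receiver who must decode.

In this paper we determine the least $L$ up to a factor $1+o(1)$, and the least $L_{\max}$ up to an additive $o(1)$. The minimum is over all reliable codes of a given composition, under the rate conditions of Theorem 2. The two leakages are far apart: $L$ is of order $ne^{-nR}$, while $L_{\max}$ grows like $\log n-\log\log n$. Yet the same single-letter constant governs both.

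## II. Notation

Alphabets are finite and logarithms are natural. We write $[m]=\{1,\dots,m\}$ and $[t]^+=\max\{t,0\}$. The binary entropy function is $H_b$, and $\hat P_{\mathbf x}$ is the type of $\mathbf x$. An input distribution $\pi$ induces the output distribution $\pi\mathsf W$ and the mutual information $I(\pi,\mathsf W)$. We use $D(a\|b)=\sum a\log(a/b)$ also for unnormalized measures.

The strong data processing constant of Ahlswede and Gács [16] is

$$\eta(\pi)=\sup_{P'\ll\pi,\ P'\ne\pi}\frac{D(P'\mathsf W\|\pi\mathsf W)}{D(P'\|\pi)}\in[0,1],$$

with $\eta(\pi)=0$ for a point mass.

Rows of a code are indexed by $w$ and columns by $s$. Bob's probability of not decoding $w$ when $\mathbf x_{w,s}$ is sent is $e_{w,s}$. A sequence of codes is *reliable* if the average of $e_{w,s}$ over the array tends to zero. It has *composition* $P_X$ if the average of $\|\hat P_{\mathbf x_{w,s}}-P_X\|_1$ tends to zero.

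## III. Result

Let $X\sim P_X$, with channel outputs $Y$ and $Z$. Define

$$\eta^*(P_X,R)=\inf\Big\{\max_u\eta(P_{X|U=u}):\ I(X;Y|U)\ge R\Big\},\tag{2}$$

where $U$ takes finitely many values and $U-X-(Y,Z)$ is a Markov chain. Also define

$$\eta^*(R)=\inf\{\eta(\pi):I(\pi,\mathsf V)\ge R\},\qquad C_{\rm d}=\max\{I(\pi,\mathsf V):I(\pi,\mathsf W)=0\}.$$

Below rate $C_{\rm d}$, Alice can use letters that look identical to Eve, and she needs no randomness. If the rows of $\mathsf W$ are distinct, then $C_{\rm d}=0$. Taking $P'$ to be point masses shows that $\eta(\pi)\ge I(\pi,\mathsf W)/\log|\mathcal X|$. By compactness, $\eta^*(P_X,R)\ge\eta^*(R)>0$ whenever $R>C_{\rm d}$.

**Theorem 1.** *Let $R>C_{\rm d}$. Every reliable sequence of codes of composition $P_X$ satisfies*

$$L\ge(\eta^*-o(1))\frac{\Delta}{M},\tag{3}$$

$$L_{\max}\ge\log\frac{\eta^*\Delta}{\log\Delta}-o(1),\tag{4}$$

*with $\eta^*=\eta^*(P_X,R)$. Without the assumption on composition, both bounds hold with $\eta^*=\eta^*(R)$.*

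**Theorem 2.** *Let $R>C_{\rm d}$ be a point of right-continuity of $\eta^*(P_X,\cdot)$, and write $\eta^*=\eta^*(P_X,R)$. Suppose that*

$$I(X;Z)<R'<R_0<I(X;Y)-R.\tag{5}$$

*(i) There are codes of composition $P_X$ with $\max_{w,s}e_{w,s}\to0$ and*

$$L_{\max}=\log\frac{\eta^*\Delta}{\log\Delta}+o(1).$$

*(ii) If moreover*

$$R<E_{\rm s}(P_X,\mathsf W,R'-R),\tag{6}$$

*there are codes of composition $P_X$ with $\max_s\frac1M\sum_we_{w,s}\to0$ and*

$$L=(\eta^*+o(1))\frac{\Delta}{M}.$$

*Remark.* The function $\eta^*(P_X,\cdot)$ is non-decreasing, so the continuity condition excludes at most countably many rates. For fixed $R'>I(X;Z)$, condition (6) holds for all $R$ below a positive threshold.

For binary symmetric channels the constant is explicit, and no restriction on composition is needed. Write $a*p=a(1-p)+(1-a)p$.

**Corollary 3.** *Let $\mathsf V$ and $\mathsf W$ be binary symmetric with crossover probabilities $q$ and $p$, where $0\le q<p<\frac12$. Assume (5) for uniform $P_X$. Let $a\in(0,\frac12)$ solve $H_b(a*q)-H_b(q)=R$, and put*

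$$\eta^*=(1-2p)\,\frac{\log\frac{1-a*p}{a*p}}{\log\frac{1-a}{a}}.\tag{7}$$

*Over all reliable sequences of codes, the least $L_{\max}$ is $\log(\eta^*\Delta/\log\Delta)+o(1)$. If (6) also holds, the least $L$ is $(\eta^*+o(1))\Delta/M$. An i.i.d. uniform array has $L\ge((1-2p)^2-o(1))\Delta/M$ with probability tending to one, and $(1-2p)^2>\eta^*$.*

For example, take $q=0$, $p=\frac14$ and $(R,R',R_0)=(0.1,0.5,0.55)$. Both (5) and (6) hold, and $\eta^*\approx0.135$, whereas $(1-2p)^2=0.25$.

The growth rate of $L_{\max}$ persists beyond (5).

**Proposition 4.** *Let $V-X-(Y,Z)$ be a Markov chain with $C_{\rm d}<R<I(V;Y)-I(V;Z)$, and let $R_0>R'>I(X;Z)$. The least $L_{\max}$ over reliable sequences of codes is $\log n-\log\log n+O(1)$. It is achieved with $\max_{w,s}e_{w,s}\to0$.*

When $R'$ exceeds the capacity of $\mathsf W$, this covers every rate strictly between $C_{\rm d}$ and the secrecy capacity. Corollary 3 and Proposition 4 are proved in Appendices B and C.

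## IV. Proof of Theorem 1

Fix $\theta>1/\eta^*$, and take $n$ large throughout. By Markov's inequality there is $\delta_n\to0$ such that, for at least half of the columns $s$, the set

$$\mathcal M_s=\{w:\ e_{w,s}+\|\hat P_{\mathbf x_{w,s}}-P_X\|_1\le\delta_n\}$$

has at least $(1-\delta_n)M$ elements. Call these columns *good*. If no composition is prescribed, omit the second term in $\mathcal M_s$.

For $X\sim\pi$ and $0\le\rho<\frac12$, put

$$\gamma_\rho(\pi)=\max\{\theta I(T;Z)-I(T;X)\}.$$

The maximum is over binary $T$ drawn from $X$ by a test channel with entries in $[\rho,1-\rho]$. The function $\gamma_\rho$ is continuous and non-negative. The following consequence of reliability is proved in Appendix A.

**Lemma 5.** *There are $c,\rho>0$ with the following property for large $n$. Let $s$ be good, and let $\nu$ be a distribution on $\mathcal M_s$ with $\max_w\nu(w)\le e^{\sqrt n}/M$. Let $\nu_i$ be the law of the $i$-th letter of $\mathbf x_{W,s}$ when $W\sim\nu$. Then*

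$$\frac1n\sum_{i=1}^n\gamma_\rho(\nu_i)\ge3c.$$

We fix these constants and write $\gamma=\gamma_\rho$ and $C=\log(1/\rho)$.

### A. Uniform Messages

We construct a source that biases one letter of $\Theta(n)$ messages.

Let $\pi_{s,i}$ be the empirical distribution of the $i$-th letters in column $s$. Apply Lemma 5 to the uniform distribution on $\mathcal M_s$. By uniform continuity, $\frac1n\sum_i\gamma(\pi_{s,i})\ge2c$ for every good $s$. Since $\gamma$ is bounded, there is a coordinate $i$ with $\gamma(\pi_{s,i})\ge c$ for $\Omega(N)$ columns.

If $\gamma(\pi)>0$, one of the posteriors $P'=P_{X|T=t}$ satisfies $D(P'\|\pi)<\theta D(P'\mathsf W\|\pi\mathsf W)$. Hence there are a rational $P'\ll\pi$, a number $d>0$, and a ball $\mathcal O$ around $\pi$ such that

$$D(P'\|\pi')<\theta d\quad\text{and}\quad D(P'\mathsf W\|\pi'\mathsf W)>d\qquad\text{for all }\pi'\in\mathcal O.\tag{8}$$

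Finitely many such balls cover the compact set $\{\gamma\ge c\}$. For one of them, $\mathcal B=\{s:\pi_{s,i}\in\mathcal O\}$ has $\Omega(N)$ elements.

Let $K$ be the largest integer not exceeding $(\Delta-\sqrt n)/(\theta d)$ for which $P'$ is a $K$-type. Draw a uniformly random $K$-subset $\mathcal K\subset[M]$. Let $\mathcal A$ consist of those $s\in\mathcal B$ for which the $i$-th letters of $\mathbf x_{w,s}$, $w\in\mathcal K$, have type $P'$.

By (8), $\pi_{s,i}$ is bounded away from zero on the support of $P'$. Also $K^2/M\to0$. So sampling without replacement changes the probability of each sequence of type $P'$ by a factor $1+o(1)$, and the standard bound on types gives

$$\mathbb E|\mathcal A|\ge\tfrac12|\mathcal B|(K+1)^{-|\mathcal X|}e^{-K\theta d}\ge Ne^{-\Delta}=M'.$$

Fix $\mathcal K$ with $|\mathcal A|\ge M'$, and let $S$ be uniform on $\mathcal A$. This is a source. Given $W\in\mathcal K$, the letter $Z_i$ has law $P'\mathsf W$. Its unconditional law is $\bar\pi\mathsf W$, where $\bar\pi\in\mathcal O$ by convexity. Therefore

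$$I(W;\mathbf Z)\ge I(\mathbb 1\{W\in\mathcal K\};Z_i)\ge\frac KM D(P'\mathsf W\|\bar\pi\mathsf W)\ge(1-o(1))\frac{\Delta}{\theta M}.$$

Letting $\theta\downarrow1/\eta^*$ proves (3).

### B. Worst-Case Messages

We now construct a source under which Eve can identify any one of about $\eta^*\Delta/\log\Delta$ messages. This takes many coordinates, and the letters of an arbitrary code may be strongly dependent. We therefore split each column in small steps.

Put $k=\lceil(\log n)^{1/3}\rceil$. A *threshold set* on coordinates $i_1,\dots,i_k$ is a set of the form $\{\mathbf z:\sum_{l}g_l(z_{i_l})\ge0\}$, with real functions $g_l$. Such sets are half-spaces in dimension $k|\mathcal Z|$, restricted to $|\mathcal Z|^k$ points. By Sauer's lemma there are $e^{O(k^2)}$ of them on given coordinates.

**Lemma 6.** *There is $c'>0$ with the following property for large $n$. Let $s$ be good, and let $\mathcal F\subseteq\mathcal M_s$ have at least $Mn^{-\theta}/2$ elements. Then there are an integer $b\in[e^{c'k},e^{Ck}]$, subsets $\mathcal F_1,\dots,\mathcal F_b\subseteq\mathcal F$, and threshold sets $\mathcal H_1,\dots,\mathcal H_b$ on $k$ common coordinates, such that $|\mathcal F_j|\ge b^{-\theta}|\mathcal F|$ and*

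$$\mathsf W^n\Big(\mathcal H_j\setminus\bigcup_{j'\ne j}\mathcal H_{j'}\,\Big|\,\mathbf x_{w,s}\Big)\ge1-e^{-c'k}\qquad\text{for all }w\in\mathcal F_j.\tag{9}$$

We first deduce (4). Fix $\theta'>\theta$ and put $K=\lfloor\Delta/(\theta'\log\Delta)\rfloor$.

*A tree for each good column.* Start with a root carrying the set $\mathcal M_s$ and the weight $1$. While there are fewer than $K$ leaves, apply Lemma 6 to a leaf of least weight $B$. Its $b$ children carry the sets $\mathcal F_j$, and each has weight $bB$.

A node of weight $B$ carries at least $B^{-\theta}M/2$ messages. The reciprocals of the leaf weights sum to one, so each leaf that is split has weight below $K\le n$. Lemma 6 therefore applies at every step. The final tree has between $K$ and $2K$ leaves, weights at most $Ke^{Ck}$, and depth $O(\log n)$.

Assign to each leaf the intersection of the output sets in (9) along its path. For the first $K$ leaves this gives disjoint sets $\mathcal D_1,\dots,\mathcal D_K\subseteq\mathcal Z^n$ and message sets $\mathcal F_{s,1},\dots,\mathcal F_{s,K}$ with

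$$|\mathcal F_{s,j}|\ge\tfrac12M(Ke^{Ck})^{-\theta},\qquad \mathsf W^n(\mathcal D_j|\mathbf x_{w,s})\ge1-\varepsilon_n\quad(w\in\mathcal F_{s,j}).\tag{10}$$

Here $\varepsilon_n=O(e^{-c'k}\log n)=o(1/\log n)$.

*A common decoder.* The sets $\mathcal D_j$ depend on $s$, which Eve does not know. However, they are determined by the shape of the tree, the coordinates used at each internal node, and one threshold set for each non-root node. There are at most $4K$ nodes, of which at most $4Ke^{-c'k}$ are internal. The logarithm of the number of possibilities is thus

$$O(K)+O(Ke^{-c'k}k\log n)+O(Kk^2)=o(n).$$

So there is a set $\mathcal B$ of at least $Ne^{-o(n)}$ good columns sharing the same $\mathcal D_1,\dots,\mathcal D_K$.

*The source.* Draw $w_1,\dots,w_K$ independently and uniformly from $[M]$, and put

$$\mathcal A=\{s\in\mathcal B:\ w_j\in\mathcal F_{s,j}\text{ for all }j\}.$$

By (10), and since $\Delta=\Theta(n)$,

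$$\mathbb E|\mathcal A|\ge Ne^{-\theta K\log K-o(n)}\ge Ne^{-\theta\Delta/\theta'-o(n)}\ge M'.$$

Fix a choice with $|\mathcal A|\ge M'$. The $w_j$ are distinct, by (10) and the disjointness of the $\mathcal D_j$. Let $S$ be uniform on $\mathcal A$ and $W$ uniform on $\{w_1,\dots,w_K\}$. Eve decodes $W$ with error probability at most $\varepsilon_n$, so Fano's inequality gives $I(W;\mathbf Z)\ge\log K-o(1)$. Letting $\theta$ and $\theta'$ decrease to $1/\eta^*$ proves (4). ∎

*Proof of Lemma 6.* Let $W$ be uniform on $\mathcal F$, let $\mathbf X=\mathbf x_{W,s}$, and let $\mathbf Z$ be Eve's output. Given distinct coordinates $i_1,\dots,i_k$, generate bits $T=(T_1,\dots,T_k)$ in order. Let $\pi_l$ be the law of $X_{i_l}$ given the earlier bits $T^{l-1}$. Draw $T_l$ from $X_{i_l}$ by a test channel attaining $\gamma(\pi_l)$, independently of the channel noise.

Every posterior of $W$ given $T^{l-1}$ is at most $\rho^{-k}/|\mathcal F|\le e^{\sqrt n}/M$, so Lemma 5 applies to it. If the coordinates are drawn uniformly without replacement, then $\mathbb E\gamma(\pi_l)\ge3c-O(k/n)$. We can therefore fix coordinates with $\sum_l\mathbb E\gamma(\pi_l)\ge2ck$.

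Define

$$\alpha(w,t)=\log\frac{P(t|w)}{P(t)},\qquad \beta(\mathbf z,t)=\sum_{l=1}^k\log\frac{P(t_l|z_{i_l},t^{l-1})}{P(t_l|t^{l-1})},$$

where a probability conditioned on a null event is set to $\frac12$. Let $\bar\beta(w,t)$ be the mean of $\beta(\cdot,t)$ under $\mathsf W^n(\cdot|\mathbf x_{w,s})$. Each term of $\beta$ lies in $[-C,C]$, and $|\alpha|\le Ck$. By the chain rule,

$$\mathbb E[\theta\bar\beta(W,T)-\alpha(W,T)]=\sum_l\big[\theta I(T_l;Z_{i_l}|T^{l-1})-I(T_l;X_{i_l}|T^{l-1})\big]\ge2ck.$$

Hence $\theta\bar\beta-\alpha\ge ck$ with probability at least $c/((\theta+1)C)$. Since $\mathbb Ee^{-\alpha}=1$, we also have $\Pr[\alpha<-ck/2]\le e^{-ck/2}$. Put $\epsilon=c/(8\theta)$. With probability bounded away from zero, both $\theta\bar\beta-\alpha\ge ck$ and $\bar\beta\ge4\epsilon k$ then hold.

The integer part of $\bar\beta$ takes $O(k)$ values. So for some integer $\ell\in[4\epsilon k-1,Ck]$, the set

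$$\mathcal E=\{(w,t):\ \bar\beta(w,t)\ge\ell,\ \ \alpha(w,t)\le\theta(\ell+1)-ck\}$$

has probability at least $k^{-2}$.

Consider the threshold sets $\mathcal H(t)=\{\mathbf z:\beta(\mathbf z,t)\ge\ell-\epsilon k\}$. For $(w,t)\in\mathcal E$, Hoeffding's inequality gives

$$\mathsf W^n(\mathcal H(t)|\mathbf x_{w,s})\ge1-e^{-\epsilon^2k/(2C^2)}.\tag{11}$$

For each fixed $\mathbf z$ we have $\sum_tP(t)e^{\beta(\mathbf z,t)}=1$, and hence

$$\Pr[\mathbf z\in\mathcal H(T)]\le e^{-\ell+\epsilon k}.\tag{12}$$

Draw $b'=\lceil e^{\ell-2\epsilon k}\rceil$ independent samples $t^{(1)},\dots,t^{(b')}$ from the law of $T$. Let $\mathcal F_j$ consist of the $w$ with $(w,t^{(j)})\in\mathcal E$ and

$$\mathsf W^n\Big(\bigcup_{j'\ne j}\mathcal H(t^{(j')})\,\Big|\,\mathbf x_{w,s}\Big)\le e^{-\epsilon k/2}.\tag{13}$$

By (12) and Markov's inequality, for fixed $w$ and $t^{(j)}$, condition (13) fails with probability at most $e^{-\epsilon k/2}$. The posterior probability $P(\mathcal F_j|t^{(j)})$ therefore has mean at least $1/(2k^2)$. For some realization, it is at least $1/(4k^2)$ for at least $b'/(4k^2)$ indices $j$.

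Keep $b=\lceil e^{\ell-3\epsilon k}\rceil$ of these indices, so that $e^{\epsilon k-1}\le b\le e^{Ck}$. For each of them,

$$\frac{|\mathcal F_j|}{|\mathcal F|}=\sum_{w\in\mathcal F_j}P(w|t^{(j)})e^{-\alpha(w,t^{(j)})}\ge\frac{e^{ck-\theta(\ell+1)}}{4k^2}\ge b^{-\theta},$$

because $3\theta\epsilon<c$. With $\mathcal H_j=\mathcal H(t^{(j)})$ and a small enough $c'$, (11) and (13) give (9). ∎

## V. Proof of Theorem 2

After deleting unused letters, we may assume that $P_X$ and $P_Z$ have full support. For $\tau>0$ define

$$h(\mathbf x)=\sum_{\mathbf z}\mathsf W^n(\mathbf z|\mathbf x)\log\Big(1+\frac{\mathsf W^n(\mathbf z|\mathbf x)}{\tau M'P_Z^n(\mathbf z)}\Big).$$

Since $\log(1+y)\le y^\lambda/\lambda$ for $0<\lambda\le1$,

$$\xi\triangleq\mathbb E_{P_X^n}h\le\lambda^{-1}(\tau M')^{-\lambda}e^{nF_0(P_X,\mathsf W,\lambda)}.\tag{14}$$

The next lemma controls all sources at once, without losing a constant factor.

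**Lemma 7.** *Draw the entries of an array one at a time, column after column. Let $Q_s$ be a distribution on $\mathcal Z^n$ determined before column $s$ is drawn. Let $\zeta>0$ and $\epsilon\ge0$. Suppose that the law $\mu$ of each entry of column $s$, given all earlier entries, always satisfies*

$$D(\nu\mathsf W^n\|Q_s)+\mathbb E_\nu h\le\zeta D(\nu\|\mu)+\epsilon\qquad\text{for all }\nu\ll\mu.\tag{15}$$

*Put $\epsilon'=\epsilon+\zeta(\log M)/M'$. With probability at least $1-e^{1-M'}$, the following hold.*

*(a) $L\le\epsilon'+\zeta(\Delta+2)/M+(1+\tau)H_b(\tau/(1+\tau))$.*

*(b) If $\tau=1/n$, $\zeta$ is fixed and $\epsilon=O(1)$, then $L_{\max}\le\log(\zeta\Delta/\log\Delta)+o(1)$.*

We apply it to a superposition code [17] in which the cloud center depends on $s$ alone. Decoding sets are assigned in order, as in Feinstein's construction [18].

*Parameters.* Fix $\kappa>0$. By right-continuity there is $U$ with $I(X;Y|U)>R$ and

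$$\bar\eta\triangleq\max_u\eta(P_{X|U=u})\le\eta^*+\kappa.$$

For part (i), take $\tau=1/n$. Then (14) and $R'>I(X;Z)$ give $\xi\to0$. For part (ii), take $\tau=1/(nM)$. Then (14) and (6) give $M\xi\to0$.

*The decoder.* Column $s$ will have a center $\mathbf u_s$. An entry $\mathbf x$ in a column with center $\mathbf u$ is given the set

$$\mathcal T(\mathbf u,\mathbf x)=\big\{\mathbf y:\ \mathsf V^n(\mathbf y|\mathbf x)\ge nM\max\{NP_Y^n(\mathbf y),\,P_{Y|U}^n(\mathbf y|\mathbf u)\}\big\}.$$

This set has probability at most $1/(nMN)$ under $P_Y^n$, and at most $1/(nM)$ under $P_{Y|U}^n(\cdot|\mathbf u)$. Bob outputs the row of the first entry whose set contains his observation.

Let $\mathcal D$ be the union of the sets assigned so far, and put

$$d(\mathbf u,\mathbf x)=\mathsf V^n\big(\mathcal T(\mathbf u,\mathbf x)^c\cup\mathcal D\,\big|\,\mathbf x\big)+\|\hat P_{\mathbf x}-P_X\|_1\in[0,3].$$

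This bounds both the error probability and the type deviation of the next entry.

*The centers.* We always have $P_Y^n(\mathcal D)\le1/n$. Since $R<I(X;Y|U)$ and $R+R_0<I(X;Y)$, the law of large numbers gives $\mathbb E_{P_{UX}^n}d=o(1)$, uniformly over the past.

At the start of column $s$, Markov's inequality provides $\mathbf u_s$ such that, under $\mu_s=P_{X|U}^n(\cdot|\mathbf u_s)$, the means of $d(\mathbf u_s,\cdot)$ and $h$ are at most three times their means under $P_{UX}^n$. Sets added within the column raise the first mean by at most $1/n$. Throughout the column we therefore have

$$\mathbb E_{\mu_s}d\le\delta_n,\qquad\mathbb E_{\mu_s}h\le3\xi,$$

for a deterministic sequence $\delta_n\to0$.

*The entries.* Draw each entry of column $s$ from $\mu=\mu_s(\cdot|\mathcal G)$, where

$$\mathcal G=\{h\le1,\ d\le\sqrt{\delta_n}\}\ \text{ in part (i)},\qquad\mathcal G=\{h\le1\}\ \text{ in part (ii)}.$$

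For large $n$, $\mu_s(\mathcal G)\ge\frac12$ in both cases. In part (ii), $\mu_s(\mathcal G)\ge1-3\xi$.

In part (i), the claims about error and composition hold by construction. In part (ii), $d$ has conditional mean at most $2\delta_n$ at each step. By Azuma's inequality, its average over a column exceeds $2\delta_n+1/n$ with probability at most $e^{-2M/(9n^2)}$. A union bound over the columns gives both claims with probability tending to one.

*The leakage.* Take $Q_s=\mu_s\mathsf W^n$ and write $\mu_s=\prod_i\pi_i$. For $\mathbf X\sim\nu\ll\mu$, the chain rule and convexity give the tensorization property of [16]:

$$D(\nu\mathsf W^n\|Q_s)\le\bar\eta\sum_i\mathbb E\,D(P_{X_i|Z^{i-1}}\|\pi_i)\le\bar\eta\sum_i\mathbb E\,D(P_{X_i|X^{i-1}}\|\pi_i)=\bar\eta D(\nu\|\mu_s).$$

Here $D(\nu\|\mu_s)=D(\nu\|\mu)-\log\mu_s(\mathcal G)$. Since $0\le h\le1$ on $\mathcal G$, the Donsker–Varadhan inequality gives

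$$\mathbb E_\nu h\le\kappa D(\nu\|\mu)+\kappa\log\mathbb E_\mu e^{h/\kappa}\le\kappa D(\nu\|\mu)+6\kappa e^{1/\kappa}\xi.$$

So (15) holds with $\zeta=\eta^*+2\kappa$. The additive term is $\epsilon=O(1)$ in part (i) and $\epsilon=O(\xi)$ in part (ii).

For part (i), apply Lemma 7(b). In part (ii), (6) implies $R<R'$, so $M\epsilon'\to0$. The entropy term in Lemma 7(a) is $O(1/M)$, and hence $L\le(\zeta+o(1))\Delta/M$. Finally, let $\kappa\to0$ sufficiently slowly with $n$. Theorem 1 supplies the matching lower bounds. ∎

*Proof of Lemma 7.* For a source $P_S$, put $Q=\sum_sP_S(s)Q_s$ and

$$G_w=D\big(P_{\mathbf Z|W=w}+\tau P_Z^n\,\big\|\,Q+\tau P_Z^n\big).$$

We first show that, with the stated probability, every source satisfies

$$\sum_w[G_w-\epsilon']^+\le B\triangleq\zeta(\Delta+2).\tag{16}$$

The left side is convex in $P_S$. It suffices to consider the extreme sources, which are uniform on sets $\mathcal A$ of size $M'$ [9]. Fix such an $\mathcal A$ and a set $\mathcal K\subseteq[M]$.

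For each $w\in\mathcal K$, keep two measures $a_w$ and $b_w$, both initially $\tau M'P_Z^n$. When an entry $\mathbf x$ is drawn at $(w,s)\in\mathcal K\times\mathcal A$, add $\mathsf W_{\mathbf x}=\mathsf W^n(\cdot|\mathbf x)$ to $a_w$, and add $Q_s$ to $b_w$. The potential $\Phi=\sum_{w\in\mathcal K}D(a_w\|b_w)$ starts at $0$ and ends at $M'\sum_{w\in\mathcal K}G_w$.

Consider one step, with current measures $a,b$ and increment $f(\mathbf x)$ in $\Phi$. For $\nu\ll\mu$, write $\bar{\mathsf W}=\nu\mathsf W^n$. Then

$$\mathbb E_\nu D(a+\mathsf W_{\mathbf X}\|b+Q_s)=D(a+\bar{\mathsf W}\|b+Q_s)+\mathbb E_\nu D(a+\mathsf W_{\mathbf X}\|a+\bar{\mathsf W}).$$

By the log-sum inequality, the first term is at most $D(a\|b)+D(\bar{\mathsf W}\|Q_s)$. The second term is

$$\sum_{\mathbf z}a\,\mathbb E_\nu\log\frac{a+\mathsf W_{\mathbf X}}{a+\bar{\mathsf W}}+\sum_{\mathbf z}\mathbb E_\nu\Big[\mathsf W_{\mathbf X}\log\frac{a+\mathsf W_{\mathbf X}}{a+\bar{\mathsf W}}\Big]\le\mathbb E_\nu h.$$

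Indeed, the first sum is non-positive by Jensen's inequality, and in the second we use $a\ge\tau M'P_Z^n$. Thus (15) gives $\mathbb E_\nu f\le\zeta D(\nu\|\mu)+\epsilon$. Choosing $\nu\propto\mu e^{f/\zeta}$ yields $\mathbb E_\mu e^{f/\zeta}\le e^{\epsilon/\zeta}$.

Iterating over the $|\mathcal K|M'$ steps and applying Markov's inequality, we get

$$\Pr\Big[\sum_{w\in\mathcal K}(G_w-\epsilon')>B\Big]\le M^{-|\mathcal K|}e^{-M'(\Delta+2)}.$$

There are at most $e^{M'(\Delta+1)}$ sets $\mathcal A$, and $\sum_{\mathcal K}M^{-|\mathcal K|}\le e$. A union bound proves (16).

Next, let $\tilde{\mathbf Z}$ equal $\mathbf Z$ with probability $1/(1+\tau)$, and an independent sample of $P_Z^n$ otherwise. Revealing which case occurred adds at most its entropy to the mutual information. Hence, for every $P_W$,

$$I(W;\mathbf Z)\le(1+\tau)\Big[I(W;\tilde{\mathbf Z})+H_b\Big(\frac\tau{1+\tau}\Big)\Big].\tag{17}$$

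Put $\tilde P_w=P_{\tilde{\mathbf Z}|W=w}$ and $\tilde Q=(Q+\tau P_Z^n)/(1+\tau)$. Then $D(\tilde P_w\|\tilde Q)=G_w/(1+\tau)$, and (a) follows from (16) and (17).

For (b), put $t=\log B-3\log\log B$ and $\mathcal K=\{w:G_w>t+\epsilon'\}$. By (16), $|\mathcal K|\le B/t$. Define

$$Q'=\frac{\tilde Q}{\log B}+\Big(1-\frac1{\log B}\Big)\frac1{|\mathcal K|}\sum_{w\in\mathcal K}\tilde P_w,$$

or $Q'=\tilde Q$ if $\mathcal K$ is empty. Then

$$D(\tilde P_w\|Q')\le\begin{cases}\log(B/t)+o(1),&w\in\mathcal K,\\ \log B-2\log\log B+\epsilon',&w\notin\mathcal K.\end{cases}$$

Since $\epsilon'=O(1)$, both bounds are at most $\log(\zeta\Delta/\log\Delta)+o(1)$. As $I(W;\tilde{\mathbf Z})\le\max_wD(\tilde P_w\|Q')$, (17) with $\tau=1/n$ proves (b). ∎

## VI. Discussion

With uniform randomness, expurgation turns the average-case bound of [4] into a worst-case bound with the same exponent. With weak randomness this fails, because the source can single out a few messages after the code has been fixed. In the range of Theorem 2(ii), the optimal exponent for uniform messages is exactly $R$, so it increases with the message rate.

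The constant $\eta^*$ measures how much divergence at Eve can be obtained from one nat of missing entropy. Superposition can lower it by placing part of the input's variability in a layer that does not depend on the message. Biasing that layer shifts the outputs of all messages together. The layer must still leave rate $R$ for Bob, which is the constraint in (2).

Lemma 7 is a form of the doubly exponential concentration anticipated in [4] and established for i.i.d. codebooks by Cuff [19]. Here we needed dependent entries and the sharp coefficient $\zeta$.

Several cases remain open. Condition (6) comes from our choice $\tau=1/(nM)$, and we do not know whether $R<E_{\rm s}(P_X,\mathsf W,R')$ suffices. When $R+R_0\ge I(X;Y)$, the lower bounds still hold, but Proposition 4 matches (4) only up to $O(1)$. We have not settled the rates at which $\eta^*(P_X,\cdot)$ fails to be right-continuous. Finally, the two parts of Theorem 2 use different codes, and neither is explicit.

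## Appendix A: Proof of Lemma 5

We first check, following [20], that $\eta(\pi)>1/\theta$ implies $\gamma_0(\pi)>0$. Choose $P'\ll\pi$ with $\theta D(P'\mathsf W\|\pi\mathsf W)>D(P'\|\pi)$. On the support of $\pi$, let $\Pr[T=1|X=x]=\delta P'(x)/\pi(x)$. Then

$$I(T;X)=\delta D(P'\|\pi)+O(\delta^2),\qquad I(T;Z)\ge\delta D(P'\mathsf W\|\pi\mathsf W),$$

which proves the claim for small $\delta$.

Let $\Sigma$ be the set of probability measures $\sigma$ on the simplex of input distributions with

$$\int\pi\,d\sigma=P_X,\qquad\int I(\pi,\mathsf V)\,d\sigma\ge R.$$

This set is weakly compact. For $\sigma\in\Sigma$, Carathéodory's theorem gives a finite mixture of points in its support with the same two integrals. That mixture is admissible in (2). So the support of $\sigma$ contains a point with $\eta(\pi)\ge\eta^*>1/\theta$. If no composition is prescribed, omit the first constraint. The support then contains a point with $I(\pi,\mathsf V)\ge R$, and the same conclusion holds.

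Since $\gamma_0$ is continuous and non-negative, $\int\gamma_0\,d\sigma>0$ on $\Sigma$. Call the minimum $5c$. By uniform continuity of mutual information, there is $\rho>0$ with $\gamma_\rho\ge\gamma_0-c$ everywhere.

Now let $\nu$ be as in the lemma. Then $\|\frac1n\sum_i\nu_i-P_X\|_1\le\delta_n$ when the composition is prescribed. Fano's inequality gives

$$\sum_iI(\nu_i,\mathsf V)\ge I(W;\mathbf Y)\ge\log M-\sqrt n-\log2-\delta_n\log M=nR-o(n).$$

So, for any choices of $s$ and $\nu$, every weak limit point of the empirical measures of $(\nu_1,\dots,\nu_n)$ lies in $\Sigma$. If the lemma failed for infinitely many $n$, one such limit would have $\int\gamma_\rho\,d\sigma\le3c$. But this integral is at least $4c$ on $\Sigma$. ∎

## Appendix B: Proof of Corollary 3

Mrs. Gerber's lemma [21] states that $g(y)=H_b(H_b^{-1}(y)*p)$ is convex, where $H_b^{-1}$ takes values in $[0,\frac12]$. Put $t=g'(H_b(a))$, which is the right side of (7). By convexity, $\varphi(x)=H_b(x*p)-tH_b(x)$ attains its minimum at $x=a$ and at $x=1-a$. Since $\varphi'(a)=0$, the binary divergences satisfy

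$$tD(x\|a)-D(x*p\|a*p)=\varphi(x)-\varphi(a)\ge0,$$

with equality at $x=1-a$. Thus $\eta(\mathrm{Bern}(a))=t$. This value is continuous and non-decreasing in $a\in(0,\frac12)$.

Strict convexity of $\operatorname{artanh}$ on $(0,1)$ gives $t<(1-2p)^2$. Letting $P'$ approach the uniform distribution gives $\eta(\mathrm{Bern}(\frac12))\ge(1-2p)^2$.

The condition $I(\pi,\mathsf V)\ge R$ means $\min_x\pi(x)\ge a$, so $\eta^*(R)=t$. Taking $U$ uniform and $X=U\oplus\mathrm{Bern}(a)$ shows that $\eta^*(P_X,R)=t$ for uniform $P_X$ as well. This is continuous in $R$, and $C_{\rm d}=0$. Theorems 1 and 2 give the two optimal values.

For an i.i.d. uniform array, Hoeffding's inequality and a union bound show that $\pi_{s,1}$ converges in probability to $\mathrm{Bern}(\frac12)$, uniformly in $s$. For any $\theta>(1-2p)^{-2}$, there is a ball around $\mathrm{Bern}(\frac12)$ satisfying (8). The argument following (8) then applies with $i=1$ and $\mathcal B=[N]$. ∎

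## Appendix C: Proof of Proposition 4

The lower bound follows from Theorem 1. For the upper bound, take $\tau=1/n$ and choose $R''$ with $I(V;Z)<R''<I(V;Y)-R$. Draw $4M$ sub-codes, each with $M''=\lceil e^{nR''}\rceil$ independent words from $P_V^n$.

Let $\mu_w$ be the law obtained by passing a uniform word of sub-code $w$ through $P_{X|V}^n$, and put $\bar P_w=\mu_w\mathsf W^n$. By the channel coding theorem, Bob's error probability $e_w$ under $\mu_w$ has mean at most some $\delta_n\to0$. Define

$$a_w=\sum_{\mathbf z}\bar P_w(\mathbf z)^{1+\lambda}P_Z^n(\mathbf z)^{-\lambda},\qquad b_w=\mathbb E_{\mu_w}e^{\lambda h}.$$

For $0<\lambda\le1$,

$$\mathbb Ea_w\le1+(M'')^{-\lambda}e^{nF_0(P_V,P_{Z|V},\lambda)},\qquad\mathbb Eb_w\le1+(\tau M')^{-\lambda}e^{nF_0(P_X,\mathsf W,\lambda)}.$$

The first is the resolvability bound of [8, Theorem 14]; see also [22, Lemma 1]. The second follows from Jensen's inequality and $(1+y)^\lambda\le1+y^\lambda$. For a small fixed $\lambda$, both right sides are at most $2$ for large $n$.

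By Markov's inequality, some realization has $M$ sub-codes with $a_w\le8$, $b_w\le8$ and $e_w\le4\delta_n$. Keep these. Let $\mu'_w$ be $\mu_w$ conditioned on the words whose error probability is at most $8\delta_n$, an event of probability at least $\frac12$. Fill row $w$ of the array with independent samples of $\mu'_w$. Then $\max_{w,s}e_{w,s}\le8\delta_n$.

For $\nu\ll\mu'_w$, put $r=D(\nu\|\mu_w)\le D(\nu\|\mu'_w)+\log2$. Data processing and the Donsker–Varadhan inequality give

$$D(\nu\mathsf W^n\|P_Z^n)=D(\nu\mathsf W^n\|\bar P_w)+\mathbb E_{\nu\mathsf W^n}\log\frac{\bar P_w}{P_Z^n}\le r+\frac{r+\log8}{\lambda},$$

and $\mathbb E_\nu h\le(r+\log8)/\lambda$. So (15) holds with $Q_s=P_Z^n$, $\zeta=1+2/\lambda$ and $\epsilon=O(1)$. Lemma 7(b) yields $L_{\max}\le\log n-\log\log n+O(1)$. ∎
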